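# Proper Equilibria by Non-Zero-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is needed to compute a proper equilibrium when the pure strategies are exponentially many integer vectors and the payoffs are multilinear. The answer is the problem that Ebert and Ellerbrock use to compute the nucleolus: optimize over the strategies whose label sum is non-zero. Suppose that this problem is solvable in polynomial time for the strategy sets of the players. We show that finding an exact proper equilibrium is then in PPAD for two-player and polymatrix games, in PLS for congestion games, and polynomial for two-player zero-sum games. For any number of players, approximating the expected strategy vectors of a proper equilibrium is then in $\mathrm{FIXP}_a$. The assumption holds for matroids, bipartite matchings, acyclic networks and game trees. Conversely, non-zero-constrained optimization reduces to computing proper equilibria of zero-sum games, once the strategy set is given one additional binary choice.

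The proofs rest on two new tools. First, it suffices to let each player tremble on a linear basis of the strategy set. Second, any polynomial-time algorithm for linear optimization over a strategy set can be evaluated exactly, on real objectives, at the fixed points of an algebraic circuit.

## 1 Introduction

A *strategy set* is a non-empty set $X\subseteq\{0,\dots,W\}^d$. It is given implicitly, for example as the set of spanning trees of a graph, and both $d$ and $\log W$ are polynomial in the length of its description. By adding a coordinate, we assume that every vector in $X$ has first entry $1$.

In a *polytope game*, player $i\in\{1,\dots,n\}$ chooses $x_i$ from a strategy set $X_i\subseteq\mathbb Z^{d_i}$ and receives $\langle g_i(x),x_i\rangle$. The vector $g_i(x)$ does not depend on $x_i$ and is affine in each of the other vectors $x_k$. It is given by a circuit with gates $+,-,\times$ and rational constants. The *mean* of a mixed strategy profile is the tuple of its expected strategy vectors. All expected payoffs are determined by the mean.

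A distribution $\sigma$ on $X$ is *$\varepsilon$-proper* for $c:X\to\mathbb R$ if it has full support and
$$c(x)<c(x')\quad\Longrightarrow\quad\sigma(x)\le\varepsilon\,\sigma(x').$$
A mixed profile with mean $x$ is an *$\varepsilon$-proper equilibrium* if the strategy of each player $i$ is $\varepsilon$-proper for $\langle g_i(x),\cdot\rangle$. A *proper equilibrium*, as defined by Myerson [23], is a limit of $\varepsilon$-proper equilibria for $\varepsilon\to0$. It is a Nash equilibrium that survives small mistakes, where costlier mistakes are much less likely than cheaper ones.

Proper equilibria generalize the nucleolus. Potters and Tijs [24] showed that the nucleolus of a cooperative game is the proper strategy of one player in a suitable zero-sum game. Ebert and Ellerbrock [7] reduce nucleolus computation to optimization under a non-zero constraint. For strategy sets, their problem takes the following form.

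**Problem 1 (NZ-Opt).** Given a strategy set $X$, $c\in\mathbb Q^d$ and $a\in\mathbb Z^d$, find $x\in X$ with $\langle a,x\rangle\ne0$ that maximizes $\langle c,x\rangle$, or report that there is none.

### 1.1 Our Results

We show that this problem governs proper equilibria well beyond the zero-sum case. Throughout, membership in PPAD, PLS or $\mathrm{FIXP}_a$ means polynomial-time reducibility to a problem in that class.

**Theorem 1.** *Let $\mathcal X$ be a class of strategy sets for which NZ-Opt is solvable in polynomial time. For polytope games with strategy sets in $\mathcal X$, the following hold.*

- *(a) In two-player zero-sum games, an exact proper equilibrium can be computed in polynomial time.*
- *(b) In polymatrix games, and hence in all two-player games, computing an exact proper equilibrium is in PPAD.*
- *(c) In congestion games, computing a pure proper equilibrium is in PLS.*
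- *(d) For any number of players and a rational $\gamma>0$ given in binary, computing a point within $\ell_\infty$-distance $\gamma$ of the mean of a proper equilibrium is in $\mathrm{FIXP}_a$.*

*In (a) and (b), the payoff matrices are given explicitly, and the output is a rational mixed profile with support of polynomial size.*

The bounds in (b) and (d) match the complexity of Nash equilibria in games with explicit payoff tables [5, 6, 9]. The assumption on NZ-Opt cannot be dropped.

**Theorem 2.** *NZ-Opt for a strategy set $X$ can be solved in polynomial time, given an oracle that approximates within $1/3$ the mean of a proper equilibrium of two-player zero-sum games with strategy sets $X\times\{0,1\}$ and $\{0,1\}$.*

Consider a class that contains $\{0,1\}$ and is closed under $X\mapsto X\times\{0,1\}$. Its zero-sum games admit a polynomial-time algorithm for proper equilibria if and only if NZ-Opt does. In that case all four bounds of Theorem 1 apply. If NZ-Opt is NP-hard, the two-player problem is not in PPAD unless $\mathrm{NP}=\mathrm{coNP}$.

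Part (d) requires running a discrete optimization algorithm on real objective vectors. Our method for this also gives a result on Nash equilibria that needs no non-zero constraints.

**Theorem 3.** *If linear functions can be maximized over the strategy sets in $\mathcal X$ in polynomial time, then computing the mean of an exact Nash equilibrium of a polytope game with strategy sets in $\mathcal X$ is in FIXP.*

As a by-product, we express the nucleolus as the optimum of a single linear program whose constraint matrix has entries of polynomial length (Proposition 1).

### 1.2 Related Work

For explicitly listed strategies, proper equilibria were placed in PPAD for two players by Sørensen [27]. Hansen and Lund [16] proved membership in PPAD for polymatrix games and in $\mathrm{FIXP}_a$ in general. Both papers use the perturbation of Kohlberg and Mertens [19], which distributes the weights $1,\varepsilon,\varepsilon^2,\dots$ over *all* pure strategies. Zero-sum game trees were solved by Miltersen and Sørensen [22]. Refinements in potential games were studied by Anagnostides et al. [1].

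The closest work is that of Zhang, Anagnostides, Fragkia, Balcan and Sandholm [28]. They prove membership in PPAD and $\mathrm{FIXP}_a$ for extensive-form games, answering a question from [22]. They also show that optimizing over the Kohlberg–Mertens perturbation is #P-hard for the hypercube, and that proper equilibria of general polytope games are NP-hard to compute. Theorems 1 and 2 identify the problem that separates their positive and negative results. To our knowledge, parts (b) and (d) are new for the strategy sets marked in Table 1. Part (a) can also be obtained from an iterated linear programming scheme as in [7, 22], and we claim no novelty for it.

Several ingredients are classical. Lemma 1 is a form of Gale's theorem on greedy bases [13], and our perturbed strategy spaces are projections of flag matroid polytopes [4]. The lexicographic view of trembles goes back to [3]. Section 4.2 combines the rounding procedure of Frank and Tardos [12] with the averaging technique of [5, 6]. It uses auxiliary fixed-point variables in the manner of Filos-Ratsikas, Hansen, Høgh and Hollender [10]. The choice of a small parameter by quantifier elimination follows [8, 16].

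## 2 Proper Equilibria by Constrained Optimization

In this section, we replace the Kohlberg–Mertens perturbation by one that assigns weights to at most $d$ strategies at a time.

### 2.1 Greedy Bases

Let $X\subseteq\mathbb R^d$ be a finite set of rank $r$. An *ordered basis* is a linearly independent tuple $B=(b_1,\dots,b_r)$ of elements of $X$. It is *greedy* for $c:X\to\mathbb R$ if each $b_j$ maximizes $c$ over $X\setminus\operatorname{span}(b_1,\dots,b_{j-1})$. In that case $c(b_1)\ge\dots\ge c(b_r)$.

For a strategy set and a rational linear function $c$, a greedy basis can be found with polynomially many calls to NZ-Opt. As observed in [7], it suffices to write the current span as the common kernel of at most $d$ integer vectors, solve NZ-Opt for each of them, and keep the best answer.

**Lemma 1.** *Let $0<\delta<1$. An ordered basis maximizes $\sum_j\delta^{j-1}c(b_j)$ if and only if it is greedy for $c$.*

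*Proof.* Let $B$ be greedy and let $B'$ be any ordered basis. One of the $j$ best elements of $B'$ lies outside $\operatorname{span}(b_1,\dots,b_{j-1})$. Hence the $j$-th largest value in $B'$ is at most $c(b_j)$. The weights are positive and strictly decreasing. So $B$ is a maximizer, and $B'$ is a maximizer exactly if $c(b'_j)=c(b_j)$ for all $j$.

Assume the latter and fix $j$. Let $l<j$ be the number of indices $k$ with $c(b_k)>c(b_j)$. Every $x\in X$ with $c(x)>c(b_j)$ lies in $\operatorname{span}(b_1,\dots,b_l)$. This applies to $b'_1,\dots,b'_l$, which therefore span the same space. Thus no element outside $\operatorname{span}(b'_1,\dots,b'_{j-1})$ is better than $b'_j$. ∎

### 2.2 Trembling on a Basis

For an ordered basis $B$ of a strategy set, define
$$z_\delta(B)\;:=\;\frac{\sum_{j}\delta^{j-1}b_j}{\sum_{j}\delta^{j-1}}.$$
The distribution behind this vector ignores almost all strategies, including some that are better than $b_2$. Nevertheless, there is a proper distribution with exactly the same mean.

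**Lemma 2.** *For every strategy set $X$ there is $\eta_0\in(0,1)$ with the following property. Let $0<\eta\le\eta_0$ and $0<\delta\le\eta^{|X|+1}$, and let $B$ be greedy for $c$. Then some distribution on $X$ is $3\eta$-proper for $c$, has mean $z_\delta(B)$, and gives probability at most $2\eta$ to every $x\ne b_1$.*

*Proof.* Let $\Lambda\ge1$ bound the absolute values of all coefficients that arise when an element of $X$ is expressed in an ordered basis. Set $\eta_0:=1/(2\Lambda|X|)$. For $x\in X\setminus B$, put
$$j(x):=\max\{j: c(b_j)\ge c(x)\},\qquad \rho(x):=1+|\{x'\in X:c(x')>c(x)\}|.$$
For basis elements, put $j(b_l):=l$ and $\rho(b_l):=0$. Define preliminary weights $\hat w(x):=\eta^{\rho(x)}\delta^{j(x)-1}$.

*Claim.* If $c(x)<c(x')$, then $\hat w(x)\le\eta\,\hat w(x')$.

*Proof of Claim.* We have $c(b_{j(x')})\ge c(x')>c(x)$. Hence $j(x)\ge j(x')$, with strict inequality if $x\in B$. If $j(x)>j(x')$, the claim follows from $\delta\le\eta^{|X|+1}$ and $\rho(x')\le|X|$. Otherwise $x\notin B$, and then $\rho(x)>\rho(x')$. ◇

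Since $B$ is greedy, every $x\notin B$ can be written as $x=\sum_{l\le j(x)}\lambda_{xl}b_l$. Keep the weight $w(x):=\hat w(x)$ for these $x$, and compensate on the basis:
$$w(b_l)\;:=\;\delta^{l-1}-\sum_{x\notin B:\ j(x)\ge l}\hat w(x)\,\lambda_{xl}.$$
Each weight in this sum is at most $\eta\delta^{l-1}$, so the sum has absolute value at most $\delta^{l-1}/2$. Therefore $\frac12\hat w\le w\le\frac32\hat w$ on all of $X$.

By construction, $\sum_x w(x)\,x=\sum_l\delta^{l-1}b_l$. The first coordinate of this equation gives $\sum_xw(x)=\sum_l\delta^{l-1}\ge1$. Normalizing $w$ thus yields a distribution with mean $z_\delta(B)$. It is $3\eta$-proper by the claim. The last assertion holds because $\hat w(x)\le\eta$ for $x\ne b_1$. ∎

**Definition 1.** Let $0<\delta<1$. For each player $i$, let $\mu_i$ be a distribution on the ordered bases of $X_i$, and let $x_i:=\sum_B\mu_i(B)\,z_\delta(B)$. We call $\mu$ a *$\delta$-equilibrium* with mean $x$ if every basis in the support of $\mu_i$ is greedy for $g_i(x)$. Equivalently,
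$$\langle g_i(x),\,b_j-y\rangle\ \ge\ 0\tag{1}$$
for all $i$, all $B\in\operatorname{supp}\mu_i$, all $j$, and all $y\in X_i\setminus\operatorname{span}(b_1,\dots,b_{j-1})$.

By Lemma 1, these are the Nash equilibria of the finite game in which each player chooses an ordered basis $B$ and plays $z_\delta(B)$. In particular, they exist.

**Theorem 4.** *Let $\delta_t\to0$, and let $\mu^t$ be $\delta_t$-equilibria with means $x^t$ such that $\mu^t\to\mu$. Let $\sigma_i$ be the distribution of $b_1$ when $B$ is drawn from $\mu_i$. Then $\sigma$ is a proper equilibrium, and its mean is $\lim_t x^t$.*

*Proof.* Define $\eta_t$ by $\delta_t=\eta_t^{1+\max_i|X_i|}$, and let $t$ be large. Apply Lemma 2 with objective $g_i(x^t)$ to each $B\in\operatorname{supp}\mu_i^t$. Let $\sigma_i^t$ be the $\mu_i^t$-average of the resulting distributions. Its mean is $x_i^t$.

For a fixed objective, the $3\eta_t$-proper distributions form a convex set. So $\sigma^t$ is a $3\eta_t$-proper equilibrium. The last assertion of Lemma 2 gives $\sigma^t\to\sigma$. ∎

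### 2.3 The Nucleolus as a Single Linear Program

Let $(P,v)$ be a cooperative game with $p=|P|$ players. As in [7], its nucleolus is the allocation $y$ with $y(P)=v(P)$ that lexicographically maximizes the non-decreasingly sorted excesses $y(S)-v(S)$. The one-shot programs of Kohlberg [18] and of Puerto and Perea [25] put geometric weights on all coalitions, which takes exponentially many bits. Weights on a basis suffice.

**Proposition 1.** *Let $\delta=1/(p!+2)$. The nucleolus is the unique maximizer, subject to $y(P)=v(P)$, of*
$$\varphi(y):=\min\Big\{\sum_{j=1}^p\delta^{j-1}\big(y(S_j)-v(S_j)\big)\ :\ (S_1,\dots,S_p)\text{ is an ordered basis of }\{0,1\}^P\Big\}.$$

*Proof.* Let $y^*$ be the nucleolus. Since $\varphi$ is concave, it suffices to show that its derivative at $y^*$ is negative in every direction $z\neq0$ with $z(P)=0$.

By Lemma 1, this derivative is $\sum_j\delta^{j-1}z(S_j)$, where the basis is chosen greedily by increasing excess at $y^*$, with ties broken by increasing $z(S)$. The derivative is therefore linear on each cone of the arrangement of hyperplanes $z(S)=z(T)$. These cones are pointed, so we only need to check their extreme rays. By Cramer's rule, we may assume that $z$ is integral and $|z(S)|\le p!$ for all $S$.

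Among the coalitions with $z(S)\ne0$, consider those of minimum excess. One of them has $z(S)<0$, since otherwise a small step along $z$ would improve $y^*$. Hence the first non-zero number $z(S_j)$ is at most $-1$. The derivative is at most $\delta^{j-1}\big(-1+p!\,\delta/(1-\delta)\big)<0$. ∎

## 3 Application to Specific Classes of Games

We now prove parts (a)–(c) of Theorem 1 and list strategy sets to which the theorem applies. Let $N:=\sum_id_i$. We write $\mathrm{poly}$ for a polynomial in the input length.

### 3.1 Polymatrix and Zero-Sum Games

In a *polymatrix game*, $g_i(x)=\sum_{k\ne i}A_{ik}x_k$ for given matrices $A_{ik}$, which we scale to be integral. Here a single value of $\delta$ determines a limit.

**Lemma 3.** *Assume that NZ-Opt is solvable in polynomial time. For a polymatrix game, we can compute $\delta_0,\gamma_0>0$ in polynomial time such that the following holds. Given distributions $\mu_i$ on at most $N+1$ ordered bases each, which satisfy (1) for $\delta_0$ up to an additive error of $\gamma_0$, we can compute an exact proper equilibrium in polynomial time.*

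*Proof.* Fix families $\mathcal B_i$ of at most $N+1$ ordered bases. Let $Q_\delta$ be the polytope of all profiles of distributions on these families that satisfy (1) for every $B\in\mathcal B_i$. Its points are $\delta$-equilibria.

Multiply (1) by the product of the denominators in the definition of $z_\delta$, one for each player. Then $Q_\delta$ is described by a linear system in at most $n(N+1)$ variables whose entries are integer polynomials in $\delta$. For each entry, the absolute values of the coefficients sum to at most $2^{\mathrm{poly}}$. The same then holds for every minor of the augmented matrix. Let $H=2^{\mathrm{poly}}$, $H\ge W$, be such a bound for the minors, chosen independently of the families. Set $\delta_0:=1/(9H^4)$.

For $\delta=\delta_0$, the smallest possible additive violation of (1) is the value of a linear program with polynomially many variables and entries of polynomial length. So it is either zero or larger than some $\gamma_0=2^{-\mathrm{poly}}$, again independent of the families. Take the supports of the given $\mu_i$ as the families. Then $Q_{\delta_0}\ne\emptyset$. The inequalities (1) can be separated using NZ-Opt, so we can compute a vertex of $Q_{\delta_0}$ by the ellipsoid method [15].

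Every minor that is not the zero polynomial has the form $\delta^k(\alpha+e(\delta))$, with an integer $\alpha\ne0$ and $|e(\delta)|\le H\delta$. Its sign is therefore constant on $(0,\delta_0]$. By Cramer's rule, these signs determine which subsystems define vertices. Hence our vertex lies on a curve $\mu(\delta)\in Q_\delta$, $0<\delta\le\delta_0$, whose coordinates are quotients of minors.

The curve is bounded. So each coordinate equals
$$\frac{\alpha'+e'(\delta)}{\alpha+e(\delta)},\qquad \alpha,\alpha'\in\mathbb Z,\quad 1\le|\alpha|\le H,\quad|\alpha'|\le H,\quad |e(\delta)|,|e'(\delta)|\le H\delta.$$
Its limit $\alpha'/\alpha$ differs from its value at $\delta_0$ by at most $4H^2\delta_0<1/(2H^2)$. We can thus recover the limit by continued fractions [15]. Theorem 4 turns it into a proper equilibrium. ∎

*Proof of Theorem 1(a).* Let $P_i$ be the convex hull of the vectors $z_{\delta_0}(B)$ of player $i$. By Lemma 1, we can optimize over $P_i$ in polynomial time. By the equivalence of optimization and separation, we can then solve the max–min linear programs of both players over $P_1$ and $P_2$. We can also write each solution as a convex combination of at most $N+1$ vertices [15].

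The basis $B$ belonging to a vertex is read off the digits of $\sum_j\delta_0^{j-1}b_j$ in base $1/\delta_0>W$. Every vertex used is a best response, so its basis is greedy. We have found a $\delta_0$-equilibrium, and Lemma 3 applies. ∎

*Proof of Theorem 1(b).* Take the Kuhn triangulation of $[0,W]^N$ with grid width $h=2^{-\mathrm{poly}}$. For a grid point $v$, let $B_i(v)$ be the greedy basis for $g_i(v)$ returned by a fixed algorithm. Set $F(v):=(z_{\delta_0}(B_i(v)))_i$, and extend $F$ affinely to each simplex.

This map sends the cube to itself, is computable in polynomial time, and has Lipschitz constant $2^{\mathrm{poly}}$. For such maps, finding $x$ with $\|F(x)-x\|_\infty\le h$ is in PPAD [9].

Write $x=\sum_v\lambda_vv$ using the $N+1$ vertices of a simplex containing $x$. Let $\mu_i$ choose $B_i(v)$ with probability $\lambda_v$. The mean of $\mu$ is $F(x)$, which is within $2h$ of each of these vertices. So (1) holds up to $2hW$ times the sum of the absolute values of all matrix entries. For a suitable $h$ this is at most $\gamma_0$, and Lemma 3 applies. ∎

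### 3.2 Congestion Games

In a *congestion game*, strategies are incidence vectors of sets of resources. A resource $e$ with $k$ users costs each of them an integer amount $f_e(k)$, given by a table. This is a polytope game. Indeed, $-g_i(x)_e$ is the expectation of $f_e(1+k)$, where $k$ counts the other users of $e$ and player $l$ uses $e$ independently with probability $(x_l)_e$. This expectation can be computed by dynamic programming over the players.

*Proof of Theorem 1(c).* Consider profiles consisting of one ordered basis per player. These can be recognized in polynomial time, because membership in a set of 0/1 vectors reduces to linear optimization.

After clearing denominators, the left-hand side of (1) is an integer polynomial in $\delta$. The absolute values of its coefficients sum to at most some $H=2^{\mathrm{poly}}$. Its sign is constant on $(0,\delta_0]$ for $\delta_0:=1/(2H)$.

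Let each player independently play the $j$-th element of their basis with probability proportional to $\delta_0^{j-1}$. We run local search on the expectation of Rosenthal's potential [26]. This expectation is computable in polynomial time and has a common denominator of polynomial length.

A move replaces a non-greedy basis by a greedy one. By Lemma 1, this strictly decreases the player's expected cost, and hence the expected potential. A local optimum thus satisfies (1) for $\delta_0$, and therefore for all $\delta\in(0,\delta_0]$. By Theorem 4, the first elements of its bases form a pure proper equilibrium. ∎

Section 3.3 shows that this result covers acyclic networks. Acyclicity matters.

**Proposition 2.** *Computing a proper equilibrium of a two-player congestion game whose strategies are the simple source–sink paths of a digraph is NP-hard.*

*Proof.* It is NP-complete to decide whether a digraph $(V,E)$ has a simple $s$-$t$-path through a given arc $e$ [11]. We may assume that $e$ is incident to neither $s$ nor $t$.

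Give all arcs in $E\setminus\{e\}$ constant cost $3$. Add a new $s$-$t$-path with three arcs. Its first arc costs $3|E|+1$, its middle arc is called $e'$, and its last arc is free. Each of $e$ and $e'$ costs its number of users. Player 1 travels from $s$ to $t$. Player 2 has a new source with free arcs to the tails of $e$ and $e'$, and a new sink with free arcs from their heads.

Let $\pi$ and $\pi'$ be the probabilities that player 1 uses $e$ and $e'$ in an $\varepsilon$-proper equilibrium with $\varepsilon<1$. The two direct routes of player 2 cost $1+\pi$ and $1+\pi'$. All other routes cost at least $3$.

If the desired path exists, player 1 strictly prefers it to the new path, so $\pi'\le\varepsilon\pi<\pi$. Otherwise $\pi=0<\pi'$. The route of player 2 in any proper equilibrium thus decides the instance. ∎

### 3.3 Tractable Strategy Sets

Table 1 lists classes for which NZ-Opt is solvable in polynomial time. In the last three rows, the constant coordinate is modeled by a coloop, an isolated edge, and a forced element, respectively.

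| Strategy sets | NZ-Opt | Theorem 1(b), (d) |
|---|---|---|
| Unit vectors (normal form) | trivial | known [16, 27] |
| Game trees with perfect recall | below | known for extensive-form games [28] |
| Paths in acyclic digraphs, Colonel Blotto allocations | below | **this paper** |
| Bases of a matroid | [17] | **this paper** |
| Perfect matchings of a bipartite graph, rankings | [17] | **this paper** |
| Ideals of a partial order | [14] | **this paper** |

*Table 1. Strategy sets covered by Theorem 1. Matroids are given by a polynomial-time independence test.*

The second and third rows are dynamic programs, for which subspace avoidance was studied by Könemann and Toth [20]. Here is a direct argument. These strategy sets are built from single vectors by a circuit of unions and Minkowski sums. For game trees, we use the sequence form.

Call $\langle a,x\rangle$ the *label* of $x$. At each gate, store a best vector, and a best vector with a different label if one exists. For a union, both can be found among the vectors stored at its inputs. For a sum, the label differs from that of the best sum only if the label of some summand differs from that of the corresponding best summand. So it suffices to try the sums of stored vectors. If NZ-Opt is feasible, one of the vectors stored at the output solves it.

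## 4 Proper Equilibria of General Games

We first prove that NZ-Opt is necessary. Then we turn to an arbitrary number of players, where we use a value of $\delta$ with exponentially many bits.

### 4.1 Necessity of Non-Zero Constraints

*Proof of Theorem 2.* Scale $c$ to be integral, and replace each $c_k$ by $(W+1)^dc_k+(W+1)^{k-1}$. This only breaks ties. Now $x\in X$ can be read off $\langle c,x\rangle$ modulo $(W+1)^d$.

For $\tau\in\{\frac12,\frac32,\dots\}$, $\kappa\in\{\pm\frac12\}$ and $(x,s)\in X\times\{0,1\}$, let
$$v(x,s):=\langle c,x\rangle-\tau s,\qquad \ell(x,s):=\langle a,x\rangle+\kappa s.$$
Player 1 chooses $(x,s)$. Player 2 chooses $t\in\{0,1\}$ and pays player 1 the amount $v(x,s)+\eta(2t-1)\ell(x,s)$, where $\eta:=1/(4W\|a\|_1+4)$.

The values $v$ of distinct strategies differ by at least $\frac12$, and $|\eta\ell|<\frac14$. So player 1 ranks the strategies by $v$, whatever player 2 does. In particular, one oracle call reveals the unconstrained maximizer $x^0$ of $c$. If $\langle a,x^0\rangle\ne0$, we are done. Otherwise let $x^*$ be the solution of NZ-Opt and $\Delta:=\langle c,x^0-x^*\rangle$, with $\Delta:=\infty$ if there is no solution.

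Consider the best strategy of player 1 among those with $\ell\ne0$. In an $\varepsilon$-proper equilibrium, it is at least $1/\varepsilon$ times as likely as any other such strategy. For small $\varepsilon$, it therefore determines the sign of the expectation of $\ell$. This sign fixes a unique best response of player 2, which is then played in every proper equilibrium. There are two cases.

- (a) If $\Delta>\tau$, the strategy in question is $(x^0,1)$, with $\ell=\kappa$. The choice of player 2 changes with the sign of $\kappa$.
- (b) If $\Delta<\tau$, it is $(x^*,0)$. The choice of player 2 does not depend on $\kappa$.

Two oracle calls thus compare $\Delta$ with $\tau$. Since $\Delta$ is infinite or an integer of size at most $W\|c\|_1$, binary search finds it. From $\Delta$ we obtain $\langle c,x^*\rangle$, and hence $x^*$. ∎

### 4.2 Optimization Inside Algebraic Circuits

An *algebraic circuit* has gates $+,-,\times,/,\max,\min$ and rational constants. The class FIXP [9] captures finding a fixed point of such a circuit that maps a box to itself without dividing by zero. The class $\mathrm{FIXP}_a$ captures finding a rational point within a given distance of an exact fixed point.

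An algebraic circuit can simulate a Boolean circuit, using $\min$, $\max$ and $s\mapsto1-s$. It can therefore run any polynomial-time algorithm on inputs given as exact bits. Two difficulties remain. Bits cannot be extracted continuously from a real number, and polynomially many leading bits of an objective need not determine its optimum. The next lemma is the standard remedy for the first difficulty, except that we need two sets of weights.

**Lemma 4.** *There is an algebraic circuit of size polynomial in $d$ and $L$ with the following behavior. On input $y\in[-2^L,2^L]^d$, it computes numbers $\theta_t,\theta'_t\in[0,1]$ and a tuple of digits in $[0,1]$ for each $t\in\{0,\dots,d\}$, such that*

- *(i) $\sum_t\theta_t=1$, and $\theta_t>0$ implies $\theta_t'=1$;*
- *(ii) if $\theta'_t>0$, the digits are exact bits that encode a vector $w_t\in\mathbb Z^d$ with $\|w_t-y\|_\infty<1$.*

*Proof.* Let $\kappa:=1/(8(d+1))$ and $\operatorname{clip}(s):=\min(1,\max(0,s))$. For each $t$ and each coordinate $k$, consider
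$$s:=y_k+2^L+\frac{t}{d+1}\in[0,2^{L+2}).$$
For $j=L+1,\dots,0$, output the digit $\beta_j:=\operatorname{clip}((s-2^j)/\kappa)$ and replace $s$ by $s-2^j\beta_j$. If the original $s$ has distance at least $\kappa$ from $\mathbb Z$, these are the bits of $\lfloor s\rfloor$. They encode $(w_t)_k:=\lfloor s\rfloor-2^L$.

The distance of the original $s$ from $\mathbb Z$ is computed by the steps $s\mapsto\min(s,2^j-s)$ for $j=L+2,\dots,0$. Let $r_t$ be the minimum of these distances over all coordinates. For each coordinate, at most one $t$ gives a distance below $4\kappa$. Hence $r_t\ge4\kappa$ for some $t$. Set $\theta'_t:=\operatorname{clip}(r_t/\kappa-1)$, and let $\theta_t$ be proportional to $\max(0,r_t-2\kappa)$. ∎

Fix an integer $D\ge1$, given in binary. We say that $w$ *refines* $c\in\mathbb R^d$ if
$$\langle c,b\rangle>0\ \Longrightarrow\ \langle w,b\rangle>0\qquad\text{for all }b\in\mathbb Z^d\text{ with }\|b\|_1\le D.$$
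Let $D=dW$ and let $w$ refine $c$. Then every maximizer of $w$ over a subset of $X$ also maximizes $c$ over that subset. In particular, a greedy basis for $w$ is greedy for $c$.

**Lemma 5.** *Let $\mathcal A$ be a polynomial-time algorithm that maps vectors in $\mathbb Z^d$ to integer vectors of a fixed length. In polynomial time, we can construct an algebraic circuit that maps $(c,q)\in\mathbb R^d\times[-1,1]^{d\times d}$ to a pair $(z,q')$, with $q'\in[-1,1]^{d\times d}$, such that*

- *(i) $z$ is always a convex combination of outputs $\mathcal A(w)$;*
- *(ii) if $q'=q$, then all vectors $w$ in this combination refine $c$.*

*Proof.* We use simultaneous Diophantine approximation [21]. Given $\alpha\in\mathbb Q^d$ and a rational $\epsilon\in(0,1)$, it finds in polynomial time $v\in\mathbb Z^d$ and an integer $1\le m\le2^{d^2}\epsilon^{-d}$ with $\|m\alpha-v\|_\infty\le\epsilon$. Take $\epsilon:=1/(4D)$, let $M$ be the resulting bound on $m$, and let $L$ be minimal with $2^L\ge4DM$.

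*Construction.* Let $q_1,\dots,q_d$ be the rows of $q$, and let $c_1:=c$. For each $k$, apply Lemma 4 to $2^Lq_k$, obtaining $\theta_{kt}$, $\theta'_{kt}$ and digits for $w_{kt}$. Simulate the approximation algorithm on $2^{-L}w_{kt}$. Whenever $\theta'_{kt}>0$, it returns an integer $m_{kt}\in[1,M]$ and an integer vector $v_{kt}$ with
$$\|m_{kt}q_k-v_{kt}\|_\infty\le\frac1{2D},\qquad\|v_{kt}\|_\infty\le M.\tag{2}$$
Define
$$c_{k+1}:=\sum_t\theta_{kt}\,(m_{kt}q_k-v_{kt}),\qquad \hat v_k:=\sum_t\theta'_{kt}\,v_{kt},\qquad q'_k:=\frac{q_k+c_k}{\max(1,\|q_k+c_k\|_\infty)}.$$
Let $H:=D(d+1)M$ and $K:=4H$, and set
$$\bar c:=\sum_{k=1}^dK^{d+1-k}\,\hat v_k.$$
By (2), $\|\bar c\|_\infty\le2^{\mathrm{poly}}$ for all inputs. Apply Lemma 4 to $\bar c$, with a correspondingly larger $L$, and output $z:=\sum_t\theta_t\,\mathcal A(w_t)$. This satisfies (i).

*Correctness.* Assume $q'=q$. If $c_k\ne0$, the denominator in the definition of $q_k'$ must exceed $1$. It follows that $q_k=c_k/\|c_k\|_\infty$.

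In a coordinate where $q_k$ is $0$ or $\pm1$, the vector $m_{kt}q_k-v_{kt}$ is integral, and hence zero by (2). So if $c_k\neq0$, the support of $c_{k+1}$ is a proper subset of the support of $c_k$. In particular, $c_1,\dots,c_{d+1}$ cannot all be non-zero.

Fix $b\in\mathbb Z^d$ with $\|b\|_1\le D$ and $\langle c,b\rangle>0$.

*Claim.* If $k\le d$ and $\langle c_k,b\rangle>0$, then $\langle\hat v_k,b\rangle\ge0$. Moreover, $\langle\hat v_k,b\rangle\ge1$ or $\langle c_{k+1},b\rangle>0$.

*Proof of Claim.* We have $\langle q_k,b\rangle>0$. For every $t$ with $\theta'_{kt}>0$, inequality (2) gives $\langle v_{kt},b\rangle>-\frac12$. This number is an integer, so it is non-negative. If it is positive for some $t$ with $\theta_{kt}>0$, then $\theta'_{kt}=1$ and $\langle\hat v_k,b\rangle\ge1$. Otherwise,
$$\langle c_{k+1},b\rangle=\sum_t\theta_{kt}m_{kt}\langle q_k,b\rangle>0.\qquad◇$$

Apply the claim for $k=1,2,\dots$ in turn. Since some $c_k$ vanishes, we reach an index $k\le d$ with $\langle\hat v_k,b\rangle\ge1$ and $\langle\hat v_l,b\rangle\ge0$ for all $l<k$. For $l>k$, we have $|\langle\hat v_l,b\rangle|\le H$. Therefore
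$$\langle\bar c,b\rangle\ \ge\ K^{d+1-k}\Big(1-\frac H{K-1}\Big)\ \ge\ \frac K2\ >\ D.$$
Every $w_t$ used in the output satisfies $\|w_t-\bar c\|_\infty<1$. Hence $\langle w_t,b\rangle>0$, which proves (ii). ∎

*Proof of Theorem 3.* For each player $i$, apply Lemma 5 with $D=d_iW$ to an algorithm that maximizes linear functions over $X_i$. Consider the box with variables $x_i\in[0,W]^{d_i}$ and $q^{(i)}\in[-1,1]^{d_i\times d_i}$. Replace each pair $(x_i,q^{(i)})$ by the output of the $i$-th circuit on input $(g_i(x),q^{(i)})$.

This defines an algebraic circuit that maps the box to itself. At a fixed point, each $x_i$ is a convex combination of pure best responses to $x$. So $x$ is the mean of a Nash equilibrium. ∎

### 4.3 Approximating Proper Equilibria

It remains to choose $\delta$. We use the following consequence of quantifier elimination [2, Theorem 14.16]. Consider a first-order formula over the reals with one free variable and a constant number of quantifier blocks, each with at most $k$ variables. Suppose that its polynomials have degree at most $\Delta\ge2$ and integer coefficients of at most $\tau$ bits. Then the formula is equivalent to a Boolean combination of sign conditions on univariate integer polynomials with coefficients of at most $\tau\Delta^{k^{O(1)}}$ bits. This bound does not depend on the number of polynomials in the formula.

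**Lemma 6.** *Given a polytope game and a rational $\gamma>0$, we can compute a number $s$, polynomially bounded in the input length, with the following property. For $\delta=2^{-2^s}$, the mean of every $\delta$-equilibrium is within distance $\gamma$ of the mean of a proper equilibrium.*

*Proof.* Let $E$ be the set of pairs $(\delta,x)$ such that $x$ is the mean of a $\delta$-equilibrium. Let $E_0$ be the set of all $x$ for which $(0,x)$ lies in the closure of $E$. By compactness and Theorem 4, every point of $E_0$ is the mean of a proper equilibrium.

Let $\Psi(\delta)$ be the statement that every $x$ with $(\delta,x)\in E$ is within distance $\gamma$ of $E_0$. By compactness again, $\Psi(\delta)$ holds for all sufficiently small $\delta>0$.

By Carathéodory's theorem, $d_i+1$ bases per player suffice to witness membership in $E$. So $E$ is defined by one existential block for polynomially many weights, followed by a finite disjunction over all choices of bases. After clearing denominators, all polynomials involved have polynomial degree. Their coefficients have at most $2^{\mathrm{poly}}$ bits, because the $g_i$ are given by circuits.

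Writing out the closure, we obtain a formula for $\Psi$ with four quantifier blocks of polynomial size. It is equivalent to a combination of sign conditions on integer polynomials with coefficients of at most $T=2^{\mathrm{poly}}$ bits. A non-zero polynomial of this kind has no root in $(0,2^{-T-1}]$. Thus the truth value of $\Psi$ is constant on this interval, and so $\Psi$ holds throughout it. Choose $s$ with $2^s\ge T+1$. ∎

*Proof of Theorem 1(d).* Take $\delta$ from Lemma 6 for accuracy $\gamma/2$. An algebraic circuit computes it from $\frac12$ by $s$ squarings.

Proceed as in the proof of Theorem 3, but let the algorithm of player $i$ return a greedy ordered basis. This takes polynomial time by the assumption on NZ-Opt. The circuit of Lemma 5 now outputs a convex combination of ordered bases. Apply the linear map $z_\delta$ to this combination to obtain the new value of $x_i$.

At a fixed point, all bases in the combination are greedy for vectors that refine $g_i(x)$, and hence for $g_i(x)$ itself. So $x$ is the mean of a $\delta$-equilibrium. Any point within $\gamma/2$ of $x$ is within $\gamma$ of the mean of a proper equilibrium. ∎

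## 5 Conclusion

Non-zero-constrained optimization entered game theory as a tool for the nucleolus. We have shown that it also determines when proper equilibria of polytope games are tractable. Where it is polynomial, they obey the same upper bounds as Nash equilibria. Where it is hard, they are hard already in zero-sum games with one additional binary choice and an opponent with two strategies. Every new algorithm for NZ-Opt therefore gives all four parts of Theorem 1 for a new class of games.

Two questions remain. Our perturbation preserves zero-sum, polymatrix and potential structure, but it need not preserve finer combinatorial structure. In particular, we do not know whether the PLS bound can be improved to polynomial time for matroid congestion games. Second, for general games with three or more players we approximate only the mean of a proper equilibrium. It would be useful to obtain a sparse mixed profile close to the equilibrium itself within the same complexity bound.

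## References

1. I. Anagnostides, M.-F. Balcan, K. Fragkia, T. Sandholm, E. Tewolde, B. H. Zhang. The complexity of equilibrium refinements in potential games. arXiv preprint, 2025.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed., Springer, 2006.
3. L. Blume, A. Brandenburger, E. Dekel. Lexicographic probabilities and equilibrium refinements. *Econometrica* 59, 1991.
4. A. Borovik, I. Gelfand, N. White. *Coxeter Matroids*. Birkhäuser, 2003.
5. X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56, 2009.
6. C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 2009.
7. D. Ebert, A. Ellerbrock. Nucleolus computation by non-zero-constrained optimization. arXiv preprint, May 2026.
8. K. Etessami, K. A. Hansen, P. B. Miltersen, T. B. Sørensen. The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. SAGT 2014.
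9. K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2010.
10. A. Filos-Ratsikas, K. A. Hansen, K. Høgh, A. Hollender. FIXP-membership via convex optimization: games, cakes, and markets. FOCS 2021.
11. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.
12. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
13. D. Gale. Optimal assignments in an ordered set: an application of matroid theory. *J. Combin. Theory* 4, 1968.
14. M. Goemans, V. S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica* 15, 1995.
15. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
16. K. A. Hansen, T. B. Lund. Computational complexity of proper equilibrium. EC 2018.
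17. F. Hörsch, A. Imolay, R. Mizutani, T. Oki, T. Schwarcz. Problems on group-labeled matroid bases. ICALP 2024; arXiv:2402.16259.
18. E. Kohlberg. The nucleolus as a solution of a minimization problem. *SIAM J. Appl. Math.* 23, 1972.
19. E. Kohlberg, J.-F. Mertens. On the strategic stability of equilibria. *Econometrica* 54, 1986.
20. J. Könemann, J. Toth. A general framework for computing the nucleolus via dynamic programming. SAGT 2020.
21. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
22. P. B. Miltersen, T. B. Sørensen. Fast algorithms for finding proper strategies in game trees. SODA 2008.
23. R. Myerson. Refinements of the Nash equilibrium concept. *Int. J. Game Theory* 7, 1978.
24. J. Potters, S. Tijs. The nucleolus of a matrix game and other nucleoli. *Math. Oper. Res.* 17, 1992.
25. J. Puerto, F. Perea. Finding the nucleolus of any $n$-person cooperative game by a single linear program. *Comput. Oper. Res.* 40, 2013.
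26. R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* 2, 1973.
27. T. B. Sørensen. Computing a proper equilibrium of a bimatrix game. EC 2012.
28. B. H. Zhang, I. Anagnostides, K. Fragkia, M.-F. Balcan, T. Sandholm. The complexity of proper equilibrium in extensive-form and polytope games. arXiv:2602.10096, 2026.
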